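\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\alg}{\textup{\textsc{ThompsonQ}}}
\newcommand{\plain}{\textup{\textsc{Plain-ThompsonQ}}}
\allowdisplaybreaks

\title{Provably Efficient Q-Learning with a Single Thompson Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

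\begin{abstract}
Thompson sampling has a simple model-free form: at every step, perturb the Q-values with independent Gaussian noise, play the best perturbed action, and use its perturbed value as the temporal-difference target. To our knowledge, no regret bound was known for such a rule. Existing analyses of randomized Q-learning maximize over logarithmically many samples and give regret $\widetilde O(\sqrt{H^5SAT})$ for $S$ states, $A$ actions, horizon $H$ and $T$ episodes. We prove that one sample is enough. If the noise level is itself learned by a temporal-difference rule, single-sample Q-learning with a control variate has regret $\widetilde O(\sqrt{H^3SAT}+H^9S^2A)$, whose leading term is minimax optimal. The same algorithm has polylogarithmic gap-dependent regret. We also analyze the plain algorithm, whose noise depends only on visit counts. Suitably tuned, it has regret $\widetilde O(H^4S\sqrt{AT})$. With adversarial initial states, this dependence on $S$, $A$ and $T$ is tight for that algorithm, and its regret is nearly linear in $T$ when the variance inflation falls below order $S/\log(SAT)$.
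\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A reinforcement learning (RL) agent must collect reward in an environment whose dynamics it does not know. Model-based agents estimate those dynamics and plan with the estimate. Model-free agents, of which Q-learning \citep{watkins} is the prototype, keep only value estimates and correct them after each transition. They need less memory and less computation per step.

Either kind of agent has to explore. For Q-learning, the best understood method adds an upper-confidence bonus to each update \citep{jin}. Combined with variance reduction, it attains the minimax regret $\widetilde O(\sqrt{H^3SAT})$ for large $T$ \citep{zhang,li}.

The main alternative is to act on a random sample of the Q-values, as in Thompson sampling. This idea is old \citep{dearden}, but the available guarantees for Q-learning all modify it. Staged-RandQL \citep{tiapkin23} and RandomizedQ \citep{wang} act on the maximum of an ensemble, which is an upper confidence bound with high probability. RandomizedQ updates its policy at every step, although its optimism comes from a stage-wise component whose weight tends to one. PSQL \citep{agrawal} acts on one sample, but builds its target from a maximum over many. Its authors also run the unmodified rule, called PSQL$^*$, and leave its analysis open because the probability of optimism appears to decay exponentially with the horizon. The three proved bounds are all $\widetilde O(\sqrt{H^5SAT})$. This leads to the question:
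\begin{center}
\textit{Can Q-learning explore \textbf{efficiently}, or even \textbf{optimally}, when its action and its target\\ both come from \textbf{one mean-zero perturbation} of the Q-values?}
\end{center}

\subsection{Main contribution}

We answer this question for tabular, finite-horizon Markov decision processes (MDPs).
\begin{itemize}
\item We introduce \alg, which draws one Gaussian per action at each step and uses no ensemble, additive bonus, stage or reset. Its regret is $\widetilde O(\sqrt{H^3SAT}+H^9S^2A)$. The leading term improves the bounds above by a factor of $H$ and matches the minimax lower bound up to logarithms (Theorem~\ref{thm:main}).
\item With the same parameters, \alg{} has regret $\widetilde O(H^6SA/\Delta_{\min}+H^7SA)$, where $\Delta_{\min}$ is the smallest positive suboptimality gap (Theorem~\ref{thm:gap}).
\item We show that \plain, which is PSQL$^*$ with a prior pseudo-count, has regret $\widetilde O(H^4S\sqrt{AT})$ when its variance is inflated in proportion to $S$ (Theorem~\ref{thm:plain}). Exponential dependence on $H$ is therefore avoidable even for the plain rule.
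\item We show that this inflation is necessary when initial states are adversarial, and that $S\sqrt{AT}$ is then the correct rate for \plain{} up to logarithms. In particular, the usual tuning of PSQL$^*$ can incur nearly linear regret (Theorem~\ref{thm:lower}).
\end{itemize}
Table~\ref{tab} compares these results with the closest earlier ones.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Single sample} & \textbf{No stages} & \textbf{Leading regret term} & \textbf{Gap-dependent bound}\\ \hline
Staged-RandQL \citep{tiapkin23} & $\times$ & $\times$ & $\sqrt{H^5SAT}$ & $\times$\\ \hline
PSQL \citep{agrawal} & $\times$ & \checkmark & $\sqrt{H^5SAT}$ & $\times$\\ \hline
RandomizedQ \citep{wang} & $\times$ & $\times$ & $\sqrt{H^5SAT}$ & \checkmark\\ \hline
\plain{} (this work) & \checkmark & \checkmark & $H^4S\sqrt{AT}$ & $\times$\\ \hline
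\alg{} (this work) & \checkmark & \checkmark & $\sqrt{H^3SAT}$ & \checkmark\\ \hline
\end{tabular}}
\caption{Randomized Q-learning in tabular MDPs, with logarithmic factors omitted. ``Single sample'' refers to both the action and the target.}
\label{tab}
\end{table}

\subsection{Related works}

\paragraph{Q-learning with bonuses.}
We use the learning rate and the step-by-step regret recursion of \citet{jin}. Our control variate is a version of the reference-advantage decomposition of \citet{zhang}; \citet{li} obtain the minimax rate with a lower-order term smaller than ours. The weighted recursion in Lemma~\ref{lem:unroll} follows \citet{dong}, and its use for gap-dependent bounds follows \citet{yang}.

\paragraph{Randomized exploration beyond Q-learning.}
Randomized value iteration has worst-case guarantees \citep{russo}, including the minimax rate \citep{xiong}, but it replans from an empirical model. Minimax rates are also known for optimistic posterior sampling \citep{tiapkin22}, for a quantile over an ensemble \citep{cassel}, and in Bayesian regret for posterior sampling of models \citep{goo}. The model-free sampler of \citet{dann} has no known efficient implementation.

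\paragraph{Propagating uncertainty.}
Passing a measure of uncertainty backwards through the Bellman equation was proposed by \citet{dearden}, \citet{odonoghue} and \citet{metelli}. \citet{janz} showed that this alone does not make independent symmetric noise explore efficiently. Our analysis relies in addition on the upward bias of a sampled maximum, which is usually regarded as a defect \citep{hasselt}. Our rule for stopping the propagation resembles the trace cutting of \citet{watkins}. The lower bound uses the negative bias of adaptively stopped averages \citep{nie}.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\Phi$ and $\varphi$ for the standard normal distribution function and density. The relation $x\lesssim y$ means $x\le Cy$ for a universal constant $C$, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors. For a confidence level $\delta\in(0,1)$, set
\[
\iota=\log(100SAHT/\delta),\qquad L=\sqrt{2\iota}.
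\]

\section{Problem Setup}

\paragraph{Finite-horizon MDPs.}
The state space $\cS$ has size $S$, the action space $\cA$ has size $A$, and episodes have $H$ steps. Playing $a$ in state $s$ at step $h$ yields a reward $R_h\in[0,1]$ with mean $r_h(s,a)$ and a next state with law $P_{h,s,a}$, independently of the past. As in \citet{jin}, an adversary picks the initial state $s_1^t$ of episode $t$. We allow this choice to depend on earlier episodes. A fixed initial state is a special case.

\paragraph{Policy, value function and Q-function.}
For a possibly randomized Markov policy $\pi$, let $V_h^\pi(s)$ be its expected total reward from state $s$ at step $h$ onwards. Define $Q_h^\pi(s,a)$ in the same way, with first action $a$. The optimal values are $V_h^\star$ and $Q_h^\star$, and $\pi^\star$ is a fixed deterministic optimal policy.

\paragraph{Bellman equations.}
With $V^\star_{H+1}=0$, we have $Q_h^\star(s,a)=r_h(s,a)+P_{h,s,a}V^\star_{h+1}$ and $V_h^\star(s)=\max_aQ_h^\star(s,a)$. The suboptimality gaps $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$ satisfy
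\begin{equation}\label{eq:pdl}
V_1^\star(s_1)-V_1^\pi(s_1)=\E_\pi\Big[\sum_{h=1}^H\Delta_h(s_h,a_h)\,\Big|\,s_1\Big].
\end{equation}

\paragraph{Learning goal.}
Let $\pi^t$ be the policy followed in episode $t$. We wish to minimize
\[
\Reg=\sum_{t=1}^T\big(V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big).
\]

\section{Single-Sample Thompson Q-Learning}

\subsection{Motivation}

\paragraph{Why one sample looks insufficient.}
A sample is optimistic only with constant probability. Requiring optimism at each of $H$ steps leaves an exponentially small probability. However, a Q-value is an average of many targets. What matters is therefore the \emph{expected} target, which is an expected maximum of Gaussians.

\paragraph{Contested and uncontested decisions.}
When two actions are in close competition, the expected maximum exceeds both means by an amount comparable to the noise. This offsets an underestimate of either action. When one action is far ahead, the target is essentially that action's mean, and an underestimate passes unchanged to the previous step. The noise at the previous step must then be wide enough to cover it.

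Noise of order $1/\sqrt n$ may be too narrow. A pair visited $n$ times can lead to $S$ states, each visited $n/S$ times and underestimated by $\sqrt{S/n}$. Passing all uncertainty backwards would cover this error, but could charge for it at up to $H$ different steps. We therefore pass uncertainty backwards only through uncontested decisions.

\subsection{Algorithm description}

Each triple $(h,s,a)$ carries a mean $Q_h(s,a)$, a noise level $\sigma_h(s,a)$, and a counter $N_h(s,a)$. The counter equals the number of visits plus an integer pseudo-count $n_0\ge1$. Algorithm~\ref{alg} gives the procedure.

\paragraph{One sample per step.}
In state $s_h$, draw $Z\sim\mathcal N(0,I_A)$ and set
\begin{equation}\label{eq:sample}
\begin{gathered}
a_h=\arg\max_a\{Q_h(s_h,a)+\sigma_h(s_h,a)Z_a\},\qquad
\tV_h=Q_h(s_h,a_h)+\sigma_h(s_h,a_h)Z_{a_h},\\
I_h=\ind\Big\{a_h=\arg\max_a\{Q_h(s_h,a)-\sigma_h(s_h,a)Z_a\}\Big\}.
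\end{gathered}
\end{equation}
We call the decision \emph{uncontested} if $I_h=1$, that is, if reversing the noise would not change it. At step $H+1$, we set $\tV$, $I$ and $\sigma$ to zero.

\paragraph{Two temporal-difference updates.}
With $\alpha=(H+1)/(H+N)$, the entries of $(h,s_h,a_h)$ are updated by
\begin{equation}\label{eq:update}
\widehat Q\gets(1-\alpha)\widehat Q+\alpha(R_h+\tV_{h+1}),\qquad
u\gets(1-\alpha)u+\alpha I_{h+1}\sigma_{h+1}(s_{h+1},a_{h+1}).
\end{equation}
\plain{} ignores $u$. For an inflation parameter $\kappa>0$, it uses
\begin{equation}\label{eq:plain}
Q=\widehat Q,\qquad \sigma=\sqrt{\kappa/N}.
\end{equation}
The choice $n_0=1$, with $\kappa$ of order $H^3\iota$, is PSQL$^*$. \alg{} instead uses
\begin{equation}\label{eq:prop}
Q=\widehat Q+D,\qquad \sigma=u+4L\beta,
\end{equation}
with the control variate $D$ and the local width $\beta$ defined next.

\paragraph{Control variate and local width.}
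A state $s$ is \emph{unsettled} at step $h$ during its first $M$ visits there, and has reference value $V_h^{\rm ref}(s)=0$. Afterwards, $V_h^{\rm ref}(s)$ is frozen at the average of the $M$ values $\tV_h$ sampled in those visits, clipped to $[0,H]$. At step $H+1$, all states are settled with reference value zero.

Each visit to $(h,s,a)$ produces the number $y=V^{\rm ref}_{h+1}(s_{h+1})$. Let $\bar y$ and $\widehat\nu$ be the empirical mean and variance of these numbers. Let $\widehat y$ be their running average under $\widehat y\gets(1-\alpha)\widehat y+\alpha y$, and let $k$ count the visits whose next state was unsettled. All four quantities start at zero. For a constant $c$, put
\[
\beta^{\rm H}=c\sqrt{\frac{H^3\iota}{N}},\qquad
\beta^{\rm B}=c\bigg(\sqrt{\frac{(\widehat\nu+H)\iota}{N}}+\frac{H^2(k+n_0)}{N}\bigg).
\]
We set $(\beta,D)=(\beta^{\rm B},\bar y-\widehat y)$ if $\beta^{\rm B}<\beta^{\rm H}$, and $(\beta,D)=(\beta^{\rm H},0)$ otherwise.

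\begin{algorithm}[t]
\caption{\alg{} and \plain}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $N\gets n_0$, $\widehat Q\gets H$ and $u\gets0$ for every $(h,s,a)$. Set $(Q,\sigma)$ as in Line~\ref{line:refresh}.
\FOR{$t=1,\dots,T$}
\STATE Observe $s_1$ and draw $(a_1,\tV_1,I_1)$ by \eqref{eq:sample}.
\FOR{$h=1,\dots,H$}
\STATE Play $a_h$, observe $R_h$ and $s_{h+1}$, and draw $(a_{h+1},\tV_{h+1},I_{h+1})$ by \eqref{eq:sample}.
\STATE At $(h,s_h,a_h)$, apply \eqref{eq:update}, update $(\bar y,\widehat\nu,\widehat y,k)$, and increase $N$ by one.
\STATE Recompute $(Q,\sigma)$ there, by \eqref{eq:prop} for \alg{} or by \eqref{eq:plain} for \plain.\label{line:refresh}
\ENDFOR
\STATE For \alg, freeze $V_h^{\rm ref}(s_h)$ for each $h$ at which $s_h$ has just had its $M$-th visit.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantee}

\subsection{Minimax-optimal gap-independent regret}

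Our main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There are universal constants $c,c'>0$ such that the following holds. Let $n_0=\lceil256c^2H^5\iota^3\rceil$ and $M=\lceil c'H^6SA\iota^4\rceil$. With probability at least $1-\delta$, \alg{} satisfies
\[
\Reg\lesssim\iota^2\sqrt{H^3SAT}+\iota^6H^9S^2A.
\]
\end{theorem}

The first term matches the $\Omega(\sqrt{H^3SAT})$ lower bound \citep{jin,domingues} up to logarithmic factors. It dominates once $T$ exceeds $\widetilde O(H^{15}S^3A)$.

\begin{remark}\label{rem}
The proof also gives $\Reg\lesssim\iota^{3/2}\sqrt{H^5SAT}+\iota^3H^6SA$. This bound remains true without the control variate, that is, with $(\beta,D)=(\beta^{\rm H},0)$ throughout.
\end{remark}

\paragraph{Technical challenges.}
Neither the means nor the samples are upper bounds on $Q^\star$. The proof tracks how far each mean may lie below $Q^\star$, and uses two facts about one Gaussian draw (Lemma~\ref{lem:one}). First, the bias of the sampled maximum pays for the part of this deficit that is dropped at contested decisions. Second, uncontested decisions contribute no bias, because the event $I_h=1$ is invariant under $Z\mapsto-Z$. Each local width is therefore charged only a logarithmic factor, and no factor of $H$ is lost.

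\paragraph{Memory and computation complexity.}
Both algorithms store $O(HSA)$ numbers and perform $O(A)$ operations per step.

\subsection{Gap-dependent logarithmic regret}

Let $\Delta_{\min}$ be the smallest positive value of $\Delta_h(s,a)$. If there is none, the regret is zero. The next theorem is proved in Appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
With the parameters of Theorem~\ref{thm:main} and with probability at least $1-\delta$, \alg{} satisfies
\[
\Reg\lesssim\frac{H^6SA\iota^5}{\Delta_{\min}}+H^7SA\iota^4.
\]
\end{theorem}

The first term is of the same order as the expected regret bound of \citet{wang}. Their two guarantees use different mixing rates, whereas Theorems~\ref{thm:main} and~\ref{thm:gap} hold for one tuning.

\subsection{The regret of count-based noise}

We now turn to the plain rule \eqref{eq:plain}. The proofs are in Appendix~\ref{app:plain}.

\begin{theorem}\label{thm:plain}
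There is a universal constant $C$ such that, for every integer $\kappa=n_0\ge CH^6S\iota^3$, \plain{} satisfies $\Reg\lesssim H\sqrt{\kappa SAT\iota}$ with probability at least $1-\delta$. The smallest such $\kappa$ gives
\[
\Reg\lesssim\iota^2H^4S\sqrt{AT}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There are universal constants $c_1,C_1>0$ such that the following holds. Let $H=2$, $A\ge2$ and $S\ge C_1$, and define $\iota$ with $\delta=1/100$. Run \plain{} with any $\kappa>0$ and $n_0\ge1$, and let $m=\lceil C_1(A\sqrt S(n_0+S)+\iota)^2\rceil$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\le c_1S/\iota$ and $T\ge C_1Sm$, then $\E[\Reg]\ge c_1T/\sqrt m$ for some MDP and some rule that picks initial states from the observed trajectories.
\item If $T\ge4SAn_0$, then $\E[\Reg]\ge c_1\min\{T,\sqrt{\kappa SAT}\}$ for some MDP and some fixed sequence of initial states.
\end{enumerate}
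\end{theorem}

Suppose that $n_0\le T^{1/4}$ and that $T$ exceeds a suitable polynomial in $SA$. The bound in (i) is then larger than $S\sqrt{AT}$, so every choice of $\kappa$ has worst-case regret $\widetilde\Omega(S\sqrt{AT})$. In this regime, replacing \eqref{eq:plain} by \eqref{eq:prop} gains a factor of $\sqrt S$ that tuning $\kappa$ cannot recover. Part (i) uses adaptively chosen initial states, and we do not prove it for a fixed initial state.

\section{Conclusion}

One symmetric sample per step suffices for Q-learning to explore. With count-based noise the worst-case rate is $S\sqrt{AT}$, up to logarithms and powers of $H$. With noise propagated through uncontested decisions and a control variate, the rate is the minimax $\sqrt{H^3SAT}$.

Our parameters depend on $T$, are conservative, and have not been tested empirically. We have not optimized the lower-order term in Theorem~\ref{thm:main} or the power of $H$ in Theorem~\ref{thm:plain}. The rate of the plain algorithm from a fixed initial state remains open, as does an extension to function approximation.

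\begin{thebibliography}{99}\small
\bibitem[Agrawal et~al.(2025)]{agrawal} P.~Agrawal, S.~Agrawal and A.~Azati. Q-learning with posterior sampling. arXiv:2506.00917, 2025.
\bibitem[Cassel and Rosenberg(2026)]{cassel} A.~Cassel and A.~Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.
\bibitem[Dann et~al.(2021)]{dann} C.~Dann, M.~Mohri, T.~Zhang and J.~Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Dearden et~al.(1998)]{dearden} R.~Dearden, N.~Friedman and S.~Russell. Bayesian Q-learning. \emph{AAAI}, 1998.
\bibitem[Domingues et~al.(2021)]{domingues} O.~D. Domingues, P.~M\'enard, E.~Kaufmann and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Dong et~al.(2020)]{dong} K.~Dong, Y.~Wang, X.~Chen and L.~Wang. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. \emph{ICLR}, 2020.
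\bibitem[Goo and Hong(2026)]{goo} T.~Goo and K.~Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
\bibitem[Janz et~al.(2019)]{janz} D.~Janz et al. Successor uncertainties: Exploration and uncertainty in temporal difference learning. \emph{NeurIPS}, 2019.
\bibitem[Jin et~al.(2018)]{jin} C.~Jin, Z.~Allen-Zhu, S.~Bubeck and M.~I. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem[Li et~al.(2021)]{li} G.~Li, L.~Shi, Y.~Chen, Y.~Gu and Y.~Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Maurer and Pontil(2009)]{maurer} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem[Metelli et~al.(2019)]{metelli} A.~M. Metelli, A.~Likmeta and M.~Restelli. Propagating uncertainty in reinforcement learning via Wasserstein barycenters. \emph{NeurIPS}, 2019.
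\bibitem[Nie et~al.(2018)]{nie} X.~Nie, X.~Tian, J.~Taylor and J.~Zou. Why adaptively collected data have negative bias and how to correct for it. \emph{AISTATS}, 2018.
\bibitem[O'Donoghue et~al.(2018)]{odonoghue} B.~O'Donoghue, I.~Osband, R.~Munos and V.~Mnih. The uncertainty Bellman equation and exploration. \emph{ICML}, 2018.
\bibitem[Russo(2019)]{russo} D.~Russo. Worst-case regret bounds for exploration via randomized value functions. \emph{NeurIPS}, 2019.
\bibitem[Tiapkin et~al.(2022)]{tiapkin22} D.~Tiapkin et al. Optimistic posterior sampling for reinforcement learning with few samples and tight guarantees. \emph{NeurIPS}, 2022.
\bibitem[Tiapkin et~al.(2023)]{tiapkin23} D.~Tiapkin et al. Model-free posterior sampling via learning rate randomization. \emph{NeurIPS}, 2023.
\bibitem[van Hasselt(2010)]{hasselt} H.~van Hasselt. Double Q-learning. \emph{NeurIPS}, 2010.
\bibitem[Wang et~al.(2025)]{wang} H.~Wang, X.~Xu and Y.~Chi. Provably efficient and agile randomized Q-learning. arXiv:2506.24005, 2025.
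\bibitem[Watkins(1989)]{watkins} C.~J. C.~H. Watkins. \emph{Learning from Delayed Rewards}. PhD thesis, University of Cambridge, 1989.
\bibitem[Xiong et~al.(2022)]{xiong} Z.~Xiong, R.~Shen, Q.~Cui, M.~Fazel and S.~S. Du. Near-optimal randomized exploration for tabular Markov decision processes. \emph{NeurIPS}, 2022.
\bibitem[Yang et~al.(2021)]{yang} K.~Yang, L.~Yang and S.~S. Du. Q-learning with logarithmic regret. \emph{AISTATS}, 2021.
\bibitem[Zhang et~al.(2020)]{zhang} Z.~Zhang, Y.~Zhou and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Notation and Preliminaries}

\begin{itemize}
\item A superscript $t$ on a table denotes its value at the start of episode $t$. In $N_h^t$, $\sigma_h^t$, $\beta_h^t$, $\Delta_h^t$ and similar expressions, the omitted pair is $(s_h^t,a_h^t)$.
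\item $v_h^t=V_h^\star(s_h^t)$, and $\nu_h(s,a)$ is the variance of $V^\star_{h+1}$ under $P_{h,s,a}$.
\item $\cG_h^t$ is the history up to and including $s_h^t$, before the noise $Z_h^t$ is drawn.
\item $\varepsilon=e^{-\iota}$. Every value, error and noise term at step $H+1$ is zero.
\end{itemize}

A variable $\chi$ is $\rho$-sub-Gaussian if $\E e^{\lambda\chi}\le e^{\lambda^2\rho^2/2}$ for all $\lambda$. These parameters add under sums, without any independence assumption. A centered variable with range of length $2\rho$ is $\rho$-sub-Gaussian, and so is a centered $\rho$-Lipschitz function of a standard Gaussian vector. Each of the following standard inequalities fails with probability at most $2\varepsilon$.
\begin{enumerate}[label=(F\arabic*)]
\item If the $\chi_i$ are conditionally $\rho$-sub-Gaussian and the $w_i$ are fixed, then $|\sum_{i\le n}w_i\chi_i|\le\rho(2\iota\sum_{i\le n}w_i^2)^{1/2}$.
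\item If $Y_i\in[0,B]$ are adapted, with conditional means $\bar Y_i$, then for all $n$ each of $\sum_{i\le n}Y_i$ and $\sum_{i\le n}\bar Y_i$ is at most twice the other plus $2B\iota$.
\item Take $n\ge2$ i.i.d.\ variables in $[0,H]$ with variance $\nu$. Their empirical mean is within $O(\sqrt{\nu\iota/n}+H\iota/n)$ of their mean, by Bernstein's inequality.
\item Their empirical standard deviation is within $O(H\sqrt{\iota/n})$ of $\sqrt\nu$ \citep[Theorem 10]{maurer}.
\end{enumerate}

\begin{lemma}[One Gaussian draw]\label{lem:one}
Fix $q\in\mathbb R^A$ and $\sigma\in(0,1]^A$. Let $\hat a$, $\tV$ and $I$ be the action, value and indicator that \eqref{eq:sample} produces from these means and noise levels.
\begin{enumerate}[label=(\roman*)]
\item The variable $\omega=I\sigma_{\hat a}Z_{\hat a}$ is $1$-sub-Gaussian.
\item For every action $b$ and every $\theta\in[0,\sigma_b/(4L)]$,
\[
\E\big[\tV+\theta I\ind\{\hat a=b\}\big]\ge q_b+\theta-\varepsilon.
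\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are immediate for $A=1$. Let $A\ge2$, and note that ties have probability zero.

(i) If $I=1$, then $\hat a$ beats every other action under both $Z$ and $-Z$. Adding the two inequalities shows that $\hat a$ is the unique maximizer of $q$. Hence $\omega=I\sigma_gZ_g$ for a fixed maximizer $g$ of $q$. Since $I$ is even in $Z$, the variable $\omega$ is symmetric, and
\[
\E e^{\lambda\omega}=\E\cosh(\lambda\omega)\le\E\cosh(\lambda Z_g)=e^{\lambda^2/2}.
\]

(ii) Let $x=(\max_{a\ne b}\{q_a+\sigma_aZ_a\}-q_b)/\sigma_b$, which is independent of $Z_b$. Put $p=\Pr(\hat a\ne b)=\E\Phi(x)$. Since $\tV=q_b+\sigma_bZ_b+\sigma_b(x-Z_b)_+$,
\[
\E\tV=q_b+\sigma_b\,\E\int_{-\infty}^x\Phi(z)\,dz.
\]
The ratio $\varphi/\Phi$ is decreasing, and Mills' inequality bounds its value at $-L$ by $L+1/L\le2L$. The integral is therefore at least $(\Phi(x)-\Phi(-L))_+/(2L)$, which gives
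\[
\E\tV\ge q_b+2\theta\big(p-\Phi(-L)\big).
\]
By a union bound, $b$ wins under both $Z$ and $-Z$ with probability at least $1-2p$. So the expectation in (ii) is at least $q_b+\theta-2\theta\Phi(-L)$, and $2\theta\Phi(-L)\le\varepsilon$.
\end{proof}

\section{Reformulation of the Update and Aggregated Weights}

Suppose that $(h,s,a)$ was visited in episodes $t_1<\dots<t_n$ before episode $t$, so that $N=n+n_0$. Its $i$-th learning rate is $\alpha_i=(H+1)/(H+n_0+i-1)$. For a sequence $f^\tau$ indexed by episodes, define
\[
\alpha_n^0=\prod_{j=1}^n(1-\alpha_j),\qquad
\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j),\qquad
\av f=\sum_{i=1}^n\alpha_n^if^{t_i}.
\]
Then $\sum_{i=0}^n\alpha_n^i=1$. We write $\av f_h^t$ when $(s,a)=(s_h^t,a_h^t)$. For \plain, set $(\beta,D)=(\beta^{\rm H},0)$ in the analysis. Unrolling \eqref{eq:update} gives $u=\av{I_{h+1}\sigma_{h+1}}$ and
\begin{equation}\label{eq:decomp}
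Q-Q^\star=\alpha_n^0(H-Q^\star)+\av{\tV_{h+1}-v_{h+1}}+\eta,\qquad
\eta:=D+\av{R_h+v_{h+1}-Q^\star},
\end{equation}
where $Q$, $Q^\star$, $D$ and $\eta$ are evaluated at $(h,s,a)$.

\subsection{Properties of aggregated weights}

\begin{lemma}\label{lem:weights}
For $1\le i\le n$, we have $\alpha_n^i\le(H+1)/N$ and $\sum_{n'\ge i}\alpha_{n'}^i\le1+1/H$. Moreover, $\alpha_n^0\le(H+n_0-1)/N$ and $H\sum_{n'\ge0}\alpha_{n'}^0\le H+n_0-1$.
\end{lemma}

\begin{proof}
Fix $i\ge0$ and let $f_n=(H+n+n_0-1)\alpha_n^i\ge0$. The definition of $\alpha_{n+1}$ gives $f_{n+1}=f_n-H\alpha_n^i$. Hence $f_n\le f_i$ and $H\sum_{n\ge i}\alpha_n^i\le f_i$. Finally, $f_i$ equals $H+1$ if $i\ge1$, and $H+n_0-1$ if $i=0$.
\end{proof}

\begin{lemma}[Unrolling]\label{lem:unroll}
Suppose that nonnegative numbers satisfy $f_j^t\le g_j^t+\av{f_{j+1}}_j^t$ for $j\in[H]$ and $t\le t_0$, with $f_{H+1}=0$. Let $w^1,\dots,w^{t_0}\in[0,\bar w]$ have sum at most $W$. For each $h$ there are weights $w_j^t\in[0,3\bar w]$, with $\sum_tw_j^t\le W$, such that
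\[
\sum_{t\le t_0}w^tf_h^t\le\sum_{j=h}^H\sum_{t\le t_0}w_j^tg_j^t.
\]
For every $\mathcal P\subseteq\cS\times\cA$, these weights satisfy
\begin{equation}\label{eq:cs}
\sum_t\frac{w_j^t\,\ind\{(s_j^t,a_j^t)\in\mathcal P\}}{\sqrt{N_j^t}}\le\sqrt{3\bar wW|\mathcal P|\iota}.
\end{equation}
\end{lemma}

\begin{proof}
Start with $w_h=w$. For a pair whose visits at step $j$ are $t_1<t_2<\cdots$, define $w_{j+1}^{t_i}=\sum_{n\ge i}\alpha_n^iw_j^{t_{n+1}}$, summing over visits up to $t_0$. Then $\sum_tw_j^t\av{f_{j+1}}_j^t=\sum_tw_{j+1}^tf_{j+1}^t$. The total weight does not increase. By Lemma~\ref{lem:weights}, the largest weight grows by a factor of at most $1+1/H$, and $(1+1/H)^H\le3$. Inequality \eqref{eq:cs} follows from Cauchy--Schwarz, because $\sum1/N\le\iota$ over the visits to any one pair.
\end{proof}

\subsection{The propagated deficit}

From here until Appendix~\ref{app:lower}, we treat both algorithms with the parameters of Theorems~\ref{thm:main} and~\ref{thm:plain}. We take $c\ge10$ and $C=192c^2$. We may assume $T\ge n_0$, since otherwise the claimed bounds follow from $\Reg\le HT$.

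Define the \emph{deficit} recursively by
\begin{equation}\label{eq:theta}
\theta_h^t(s,a)=\beta_h^t(s,a)+\av{\vartheta_{h+1}},\qquad
\vartheta_h^t=I_h^t\,\ind\{a_h^t=\pi_h^\star(s_h^t)\}\,\theta_h^t.
\end{equation}

\begin{lemma}\label{lem:deficit}
For both algorithms, $4L\theta\le\sigma\le1$ at every $(t,h,s,a)$. For \alg, we also have $\sigma\le1/(2L)$.
\end{lemma}

\begin{proof}
For \alg, $\sigma=4L\beta+\av{I_{h+1}\sigma_{h+1}}$. Backward induction on $h$ gives $4L\theta\le\sigma$ and
\[
\sigma\le4LHc\sqrt{H^3\iota/n_0}\le1/(2L).
\]

For \plain, $\sigma\le1$ because $\kappa=n_0$. Apply Lemma~\ref{lem:unroll} at step $h+1$ to $f=\vartheta$, with $g_j^\tau=\ind\{a_j^\tau=\pi_j^\star(s_j^\tau)\}\beta_j^\tau$. Use the weights $w^{t_i}=\alpha_n^i$, and zero for other episodes, so that $\bar w=2H/N$ and $W=1$. Only $S$ pairs per step contribute to $g$. By \eqref{eq:cs},
\[
\theta\le c\sqrt{H^3\iota/N}\,\Big(1+(H-1)\sqrt{6HS\iota}\Big)\le cH^3\iota\sqrt{6S/N}\le\frac{\sqrt{\kappa/N}}{4L}.\qedhere
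\]
\end{proof}

Let $\ell=4L\beta$ for \alg{} and $\ell=\sigma$ for \plain. In both cases,
\begin{equation}\label{eq:ell}
c\sqrt{H\iota/N}\le\beta\le\ell,\qquad \sigma\le\ell+\av{I_{h+1}\sigma_{h+1}}.
\end{equation}

\subsection{Concentration}

Let $\omega_h^t$ be the variable of Lemma~\ref{lem:one}(i) at $(t,h)$, and define
\[
X_h^t=\tV_h^t+\vartheta_h^t,\qquad
\Psi_h^t=\tV_h^t+LI_h^t\sigma_h^t,\qquad
\zeta_h^t=(Q_h^t+L\sigma_h^t-Q_h^\star)(s_h^t,a_h^t).
\]
Write $\bar X_h^t$ and $\bar\Psi_h^t$ for conditional means given $\cG_h^t$. By Lemma~\ref{lem:deficit}, $X\le\Psi$, and $\tV$ is $1$-Lipschitz in $Z$. Hence $X-\bar X$ is conditionally $2$-sub-Gaussian, and $\Psi-\bar\Psi$ is conditionally $L$-sub-Gaussian.

For the control variate, define $G_h^t:\cS\to[-1,1]$ as follows. On settled states it is $V_h^{{\rm ref},t}-V_h^\star$ clipped to $[-1,1]$, and on unsettled states it is zero. For a given $(h,s,a)$, abbreviate $P=P_{h,s,a}$ and $\gamma_i=1/n-\alpha_n^i$. Let $p_i$ be the $P$-probability of the states that are unsettled at step $h+1$ in episode $t_i$.

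Let $\cE$ be the event that the following statements hold for all $(t,h,s,a)$.
\begin{enumerate}[label=(E\arabic*)]
\item $\|Z_h^t\|_\infty\le L$.
\item $|\av\chi|\le2\rho\sqrt{H\iota/N}$ for each of the five pairs $(\chi,\rho)$:
\[
(R_h-r_h(s,a),1),\quad(v_{h+1}-PV^\star_{h+1},H),\quad(X_{h+1}-\bar X_{h+1},2),\quad(\omega_{h+1},1),\quad(\Psi_{h+1}-\bar\Psi_{h+1},L).
\]
\item $\sum_{\tau\le T}(\bar\Psi_h^\tau-\Psi_h^\tau+\omega_h^\tau)\le4\iota\sqrt T$.
\item For \alg{} and $n\ge2$, (F3) and (F4) hold for $v_{h+1}^{t_1},\dots,v_{h+1}^{t_n}$. In addition,
\[
\Big|\sum_i\gamma_i\big(G_{h+1}^{t_i}(s_{h+1}^{t_i})-PG_{h+1}^{t_i}\big)\Big|\le\Big(2\iota\sum_i\gamma_i^2\Big)^{1/2},\qquad\sum_ip_i\le2k+2\iota.
\]
\item (F2) holds for the sequences $\sum_h\Delta_h^t$ and $\sum_h\nu_h^t$, conditioned on $\cG_1^t$. It also holds for the sequences $\Delta_h^t$ and $Y_h^t$ over all $(t,h)$, conditioned on $\cG_h^t$. Here $Y_h^t\in[0,H]$ is defined in Appendix~\ref{app:gap}.
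\end{enumerate}
For fixed $(h,s,a,n)$, the weights are deterministic. Whether an episode is the $i$-th visit is known before $R_h$, $s_{h+1}$ and $Z_{h+1}$ are drawn. Thus (F1)--(F4) apply along the visits. There are at most $15SAHT$ inequalities, so $\Pr(\cE)\ge1-\delta$.

\section{Analysis: Gap-independent Regret Bound}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on $\cE$. Call episode $t$ \emph{valid} if $|\eta_h^t(s,a)|\le\beta_h^t(s,a)/2$ for all $(h,s,a)$. The next three lemmas apply to both algorithms and are proved in Appendices~\ref{app:opt}--\ref{app:valid}.

\begin{lemma}[Optimism up to the deficit]\label{lem:opt}
If episodes $1,\dots,t$ are valid, then $Q_h^t+\theta_h^t\ge Q_h^\star$ at every pair, and $\bar X_h^t\ge v_h^t-\varepsilon$, for all $h\in[H]$. In particular, $\zeta_h^t\ge0$ and $\xi_h^t:=\bar\Psi_h^t-v_h^t+\varepsilon\ge0$.
\end{lemma}

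\begin{lemma}[Recursive bound]\label{lem:rec}
Suppose that episodes $1,\dots,t$ are valid. Let $b_h^t=H\alpha_n^0+2L\ell_h^t$, where $n=N_h^t-n_0$. Then
\begin{equation}\label{eq:rec}
\Psi_h^t-v_h^t\le\zeta_h^t-\Delta_h^t+\omega_h^t,\qquad
\zeta_h^t\le b_h^t+\min\big\{\av{\xi_{h+1}}_h^t,\av{\zeta_{h+1}}_h^t\big\}.
\end{equation}
For \alg, every set $\cK\subseteq[t]$ moreover satisfies
\begin{equation}\label{eq:subset}
\sum_{\tau\in\cK}\zeta_h^\tau\lesssim HSAn_0+\iota^2\sqrt{H^5SA|\cK|}.
\end{equation}
\end{lemma}

\begin{lemma}[Validity]\label{lem:valid}
Every episode is valid. For \alg, at every $(t,h,s,a)$,
\begin{equation}\label{eq:betabound}
\beta\lesssim\sqrt{(\nu+H)\iota/N}+H^2(k+n_0)/N.
\end{equation}
\end{lemma}

Put $\Xi_h=\sum_t\xi_h^t$. Since $\xi\ge0$, Lemma~\ref{lem:weights} gives $\sum_t\av{\xi_{h+1}}_h^t\le(1+1/H)\Xi_{h+1}$. Sum the two inequalities of \eqref{eq:rec} over $t$, and use (E3) and $T\varepsilon\le1$. This yields
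\[
\Xi_h+\sum_t\Delta_h^t\le\Big(1+\frac1H\Big)\Xi_{h+1}+\sum_tb_h^t+5\iota\sqrt T.
\]
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The terms $\Xi_h$ telescope, with $\Xi_1\ge0$ and $\Xi_{H+1}=0$. By Lemma~\ref{lem:weights}, the terms $H\alpha_n^0$ sum to at most $2HSAn_0$. Equation \eqref{eq:pdl} and (E5) now give, for both algorithms,
\begin{equation}\label{eq:master}
\Reg\le2\sum_{t,h}\Delta_h^t+2H^2\iota\lesssim HSAn_0+L\sum_{t,h}\ell_h^t+H\iota\sqrt T.
\end{equation}

For \alg, $L\ell=8\iota\beta$, so it remains to sum the widths. Along a trajectory, the Bellman equation reads $V_h^\star(s_h)-P_{h,s_h,a_h}V^\star_{h+1}=r_h+\Delta_h\ge0$. Under any policy, therefore,
\[
\E\sum_h\nu_h\le\E\sum_h\big[V_h^\star(s_h)^2-(P_{h,s_h,a_h}V_{h+1}^\star)^2\big]\le2H\,\E\sum_h(r_h+\Delta_h)=2HV_1^\star(s_1)\le2H^2.
\]
By (E5), $\sum_{t,h}(\nu_h^t+H)\lesssim H^2T+H^3\iota$. At each step, the final values of $k$ sum to at most $SM$. Also $\sum1/N\le\iota$ over the visits to each triple. So \eqref{eq:betabound} and Cauchy--Schwarz give
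\[
\sum_{t,h}\beta_h^t\lesssim\iota\sqrt{HSA(H^2T+H^3\iota)}+H^3\iota(SM+SAn_0)\lesssim\iota\sqrt{H^3SAT}+\iota^5H^9S^2A.
\]
Substituting into \eqref{eq:master} proves the theorem. Using $\beta\le\beta^{\rm H}$ and $\sum_t1/\sqrt{N_h^t}\le2\sqrt{SAT}$ instead proves Remark~\ref{rem}.\qed

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

We use induction on $t$. By \eqref{eq:decomp}, \eqref{eq:theta} and validity,
\[
Q+\theta-Q^\star\ge\av{X_{h+1}-\bar X_{h+1}}+\av{\bar X_{h+1}-v_{h+1}}+\beta/2.
\]
The first term is at least $-4\sqrt{H\iota/N}$ by (E2). The second involves only earlier episodes, so it is at least $-\varepsilon$. Since $N\le2T$, we have $\varepsilon\le\sqrt{H\iota/N}$. The right-hand side is thus nonnegative by \eqref{eq:ell}.

Now apply Lemma~\ref{lem:one}(ii) given $\cG_h^t$, with $b=\pi_h^\star(s_h^t)$ and $\theta=\theta_h^t(s_h^t,b)$. Lemma~\ref{lem:deficit} verifies its hypothesis. We obtain $\bar X_h^t\ge(Q_h^t+\theta_h^t)(s_h^t,b)-\varepsilon\ge v_h^t-\varepsilon$. The remaining claims follow from $L\sigma\ge\theta$ and $\Psi\ge X$.\qed

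\subsection{Proof of Lemma~\ref{lem:rec}}

If $I_h^t=1$, then $\Psi_h^t=Q_h^t+L\sigma_h^t+\omega_h^t$. If $I_h^t=0$, then $\omega_h^t=0$, and $\Psi_h^t\le Q_h^t+L\sigma_h^t$ by (E1). This proves the first inequality of \eqref{eq:rec}.

By \eqref{eq:decomp}, \eqref{eq:ell} and validity,
\[
\zeta_h^t\le H\alpha_n^0+\beta_h^t/2+L\ell_h^t+\av{\Psi_{h+1}-v_{h+1}}_h^t.
\]
By (E2), the last term is at most $\av{\xi_{h+1}}_h^t+L\beta_h^t/2$. By (E2) and the first inequality, it is also at most $\av{\zeta_{h+1}}_h^t+\beta_h^t/2$. Since $\beta\le\ell$, the second inequality follows.

For \eqref{eq:subset}, apply Lemma~\ref{lem:unroll} with $f=\zeta$, $g=b$ and $w^\tau=\ind\{\tau\in\cK\}$. Here $b\le H\alpha_n^0+16c\iota\sqrt{H^3\iota/N}$. At each step, the first summand contributes at most $6SAn_0$ by Lemma~\ref{lem:weights}. The second contributes at most $16c\iota^2\sqrt{3H^3SA|\cK|}$ by \eqref{eq:cs}.\qed

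\subsection{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

Whenever $(\beta,D)=(\beta^{\rm H},0)$, (E2) gives $|\eta|\le4\sqrt{H^3\iota/N}\le\beta/2$. This settles \plain. For \alg, assume inductively that episodes $1,\dots,t-1$ are valid.

\paragraph{Settled references are accurate.}
Let $s$ be settled at step $h\le H$ when episode $t$ starts, and let $\cK\subseteq[t-1]$ be its first $M$ visits. For $\tau\in\cK$, we claim that
\[
V_h^\star(s)-1\le\tV_h^\tau\le V_h^\star(s)+\zeta_h^\tau.
\]
The upper bound follows from (E1). For the lower bound, Lemma~\ref{lem:opt} shows that the sample of the optimal action is at least $V_h^\star(s)-\theta-L\sigma$. Lemma~\ref{lem:deficit} gives $\theta+L\sigma\le1$.

If $c'$ is large enough relative to $c$, then \eqref{eq:subset} gives $\sum_{\tau\in\cK}\zeta_h^\tau\le M$. Hence $|V_h^{\rm ref}(s)-V_h^\star(s)|\le1$.

\paragraph{The variance estimate is accurate.}
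Fix $(h,s,a)$ with $n\ge n_0$, so that $n\ge N/2$. Write $y_i$ and $v_i$ for the reference value and the optimal value of the $i$-th next state. Then $|y_i-v_i|\le1$ for all but $k$ indices, and $|y_i-v_i|\le H$ always. The empirical standard deviations of the two sequences thus differ by at most $\sqrt{1+H^2k/n}$. With (E4),
\begin{equation}\label{eq:sd}
\big|\sqrt{\widehat\nu}-\sqrt\nu\big|\lesssim1+H\sqrt{(k+\iota)/N}.
\end{equation}
Since $\beta\le\beta^{\rm B}$ and $\iota\le n_0$, this proves \eqref{eq:betabound} when $n\ge n_0$. When $n<n_0$, it holds because $\sqrt{\widehat\nu\iota/N}\le H\le2H^2n_0/N$.

\paragraph{The control variate is valid.}
Suppose that $\beta^{\rm B}<\beta^{\rm H}$. Then $N>Hn_0^2/\iota\ge2n_0$, so \eqref{eq:sd} applies. With $\mu=PV^\star_{h+1}$ and $D=\sum_i\gamma_iy_i$, we have
\[
\eta=\av{R_h-r_h(s,a)}+\alpha_n^0\mu+\Big(\frac1n\sum_iv_i-\mu\Big)+\sum_i\gamma_i(y_i-v_i).
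\]
The first term is $O(\sqrt{H\iota/N})$ by (E2). The second is at most $2Hn_0/N$ by Lemma~\ref{lem:weights}. The third is $O(\sqrt{\nu\iota/N}+H\iota/N)$ by (E4).

For the fourth term, note that
\[
|\gamma_i|\le2H/N,\qquad\sum_i\gamma_i^2\le4H/N,\qquad\sum_i\gamma_i=\alpha_n^0.
\]
Replacing each $y_i-v_i$ by $G_{h+1}^{t_i}(s_{h+1}^{t_i})$ changes only the $k$ unsettled terms, at a cost of at most $2H^2k/N$. Replacing the result by $PG_{h+1}^{t_i}$ costs $O(\sqrt{H\iota/N})$, by (E4). Settled references never change, so $|PG_{h+1}^{t_i}-PG_{h+1}^{t_n}|\le p_i$. Therefore
\[
\Big|\sum_i\gamma_iPG_{h+1}^{t_i}\Big|\le\alpha_n^0+\frac{2H}N\sum_ip_i\lesssim\frac{H(k+n_0)}N.
\]
Combining these estimates with \eqref{eq:sd} gives
\[
|\eta|\lesssim\sqrt{(\widehat\nu+H)\iota/N}+H^2(k+n_0)/N,
\]
with an implied constant that depends on neither $c$ nor $c'$. Thus $|\eta|\le\beta^{\rm B}/2$ for large $c$, and episode $t$ is valid.\qed

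\section{Analysis: Gap-dependent Regret Bound}\label{app:gap}

Let $x=\Delta_{\min}/(4L)$ and $Y_h^t=\min\{\zeta_h^t,H\}\ind\{\zeta_h^t\ge x\}$. Condition on a history $\cG_h^t$ in which $Q_h^t+\theta_h^t\ge Q_h^\star$ at every pair. Write $b=\pi_h^\star(s_h^t)$ and $\sigma^\star=\sigma_h^t(s_h^t,b)$.

The event $\|Z\|_\infty\le L$ has probability at least $1-A\varepsilon\ge1-1/(100HT)$. On this event,
\begin{equation}\label{eq:gapstep}
\zeta_h^t\ge\tV_h^t-v_h^t+\Delta_h^t\ge\Delta_h^t+\sigma^\star(Z_b-1).
\end{equation}
If $\Delta_h^t\ge4L\sigma^\star$, this gives $\Delta_h^t\le2Y_h^t$. If $0<\Delta_h^t<4L\sigma^\star$, then $\sigma^\star\ge x$. So on the same event,
\[
\Delta_h^t\le2Y_h^t+4L\sigma^\star\ind\{\sigma^\star\ge x\}.
\]
With probability at least $0.01$, both $\|Z\|_\infty\le L$ and $Z_b\ge2$ hold, and then \eqref{eq:gapstep} gives $\zeta_h^t\ge\sigma^\star$. Hence $\sigma^\star\ind\{\sigma^\star\ge x\}\le100\,\E[Y_h^t\mid\cG_h^t]$. We conclude that
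\[
\E[\Delta_h^t\mid\cG_h^t]\lesssim L\,\E[Y_h^t\mid\cG_h^t]+1/T.
\]
On $\cE$, every history is of this kind by Lemmas~\ref{lem:opt} and~\ref{lem:valid}. Thus (E5) gives $\Reg\lesssim L\sum_{t,h}Y_h^t+LH^2\iota$.

Fix $h$, and put $\cK=\{t:\zeta_h^t\ge x\}$ and $\Sigma=\sum_{t\in\cK}\zeta_h^t\ge\sum_tY_h^t$. Since $|\cK|\le\Sigma/x$, inequality \eqref{eq:subset} implies $\Sigma\lesssim HSAn_0+H^5SA\iota^4/x$. Summing over $h$ proves Theorem~\ref{thm:gap}.\qed

\section{Analysis: Count-based Noise}\label{app:plain}

\subsection{Proof of Theorem~\ref{thm:plain}}

If $T<SA\kappa$, then $\Reg\le HT\le H\sqrt{\kappa SAT}$. Otherwise, apply \eqref{eq:master} with
\[
\sum_{t,h}\ell_h^t\le2H\sqrt{\kappa SAT},\qquad HSAn_0\le H\sqrt{\kappa SAT},\qquad \iota\le\kappa.
\]
This gives the stated bound.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(i)}\label{app:lower}

Throughout, $c_1$ is sufficiently small and $C_1$ is sufficiently large. Implied constants depend on neither. Since $H=2$, Lemma~\ref{lem:weights} gives $\alpha_n^j\le3/n$ for $j\ge1$, and $\alpha_n^0\le2n_0/n$. By assumption, $L^2\kappa\le2c_1S$.

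\paragraph{The instance.}
Let $K=S-2$ and $\Delta=0.01/\sqrt m$. The states are $0,1,\dots,K$ and $\dagger$.
\begin{itemize}
\item Step 1 gives no reward. From $i\in\{0,\dots,K\}$, every action leads to $i$. From $\dagger$, action $1$ leads to a uniform state of $[K]$, and all other actions lead to $0$.
\item At step 2, action $1$ pays $1/2$ or $1$ with equal probability in each state of $[K]$. It pays $3/4-\Delta$ in state $0$. All other rewards are zero.
\end{itemize}
Thus, at step 1, every action other than $1$ has gap $\Delta$ at $\dagger$. Write the $j$-th reward of action $1$ in state $i\in[K]$ as $(3+\epsilon_{ij})/4$, with independent signs $\epsilon_{ij}$. After $n$ plays, the mean of that action is
\[
\tfrac34+\tfrac54\alpha_n^0+\tfrac14e_i(n),\qquad\text{where } e_i(n)=\sum_{j=1}^n\alpha_n^j\epsilon_{ij}.
\]

\paragraph{The initial states.}
Let $n_i=m$ if $e_i(m)\le0$, and $n_i=400m$ otherwise. Also let $m'=\lceil L^2\kappa/\Delta^2\rceil$. In the first phase, the adversary takes each $i\in[K]$ in turn and starts there until action $1$ has been played $n_i$ times at step 2. It then does the same for state $0$, with $m'$ plays. In the second phase, it always starts at $\dagger$.

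Put $J=\lfloor10^{-6}m\rfloor$ and $n^\star=\lfloor KJ/2\rfloor$. Then $m'+1\le n^\star/100$. We use the event $\|Z_h^t\|_\infty\le L$ for all $(t,h)$, together with the events named below. Their failure probabilities sum to less than $1/2$.

\paragraph{Step 1: the first phase creates a negative bias.}
We have $(1-\alpha_n^0)^2/n\le\E e_i(n)^2\le3/n$. Khintchine's inequality for sums of signs states that $\E|e|\ge(\E e^2/2)^{1/2}$. With symmetry, it gives $\E\min\{e_i(m),0\}\le-1/(3\sqrt m)$. Therefore
\[
\E e_i(n_i)\le\E\min\{e_i(m),0\}+\E|e_i(400m)|\le-0.246/\sqrt m.
\]
For $n\ge m$ and $j\le J$, the product $\Pi_j=\prod_{l\le j}(1-\alpha_{n+l})$ lies in $[1-3\cdot10^{-6},1]$, and
\[
e_i(n+j)=\Pi_j\Big(e_i(n)+\sum_{l\le j}\Pi_l^{-1}\alpha_{n+l}\epsilon_{i,n+l}\Big).
\]
The sum is a martingale with increments bounded by $6/m$. By Doob's inequality, $\max_{j\le J}|e_i(n+j)-e_i(n)|$ has root mean square at most $0.013/\sqrt m$.

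Apply this at $n=m$ and $n=400m$. The i.i.d.\ variables $\bar e_i=\max_{0\le j\le J}e_i(n_i+j)$ then have mean at most $-0.22/\sqrt m$ and variance $O(1/m)$. By the inequalities of Chebyshev and Hoeffding, with probability at least $0.9$,
\begin{equation}\label{eq:bias}
\frac1{4K}\sum_{i=1}^K\bar e_i\le-5\Delta,\qquad\max_i|\bar e_i|\lesssim\sqrt{\iota/m}.
\end{equation}

\paragraph{Step 2: the first phase is short.}
At step 2, call an action $a\ge2$ \emph{young} if it has been played fewer than $\bar n=32(n_0+S)$ times in that state. Once it is no longer young, its sample is at most $4n_0/\bar n+L\sqrt{\kappa/\bar n}\le1/4$. In the states $0,\dots,K$, the mean of action $1$ is always at least $1/2$.

Consequently, whenever the step-2 noise of action $1$ is nonnegative, the algorithm plays action $1$ or a young action. The first phase contains at most $400Km+m'+SA\bar n\le402Sm$ such episodes. With probability at least $0.99$, the first $\lfloor T/2\rfloor$ episodes contain at least $T/8>402Sm$ of them. So the first phase ends by episode $T/2$.

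\paragraph{Step 3: the optimal action at $\dagger$ inherits the bias.}
Let $i_1,i_2,\dots$ be the destinations of successive plays of $(\dagger,1)$. They are uniform and independent of the signs. By a Chernoff bound, with probability at least $0.99$ no state occurs more than $J$ times among the first $n^\star$.

At the $j$-th play, for $j\le n^\star$, the step-2 sample of action $1$ is then at most
\[
\tfrac34+3n_0/m+\tfrac14\bar e_{i_j}+\chi_j,
\]
where the injected noise $\chi_j$ is conditionally $\sqrt{\kappa/m}$-sub-Gaussian. This sample is also at least $1/2-L\sqrt{\kappa/m}>1/4$. It therefore equals the target unless a young action is played. That happens at most $KA\bar n$ times, each with a target of at most $2+L\sqrt\kappa\le\sqrt S$.

Apply (F1) to the $\chi_j$ and, conditionally on the signs, to the centered $\bar e_{i_j}$. Take a union bound over $n\in[n^\star/2,n^\star]$, and recall that $n^\star$ is of order $Sm$. With \eqref{eq:bias}, after $n$ plays we have
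\begin{align*}
Q_1(\dagger,1)&\le\frac34-5\Delta+O\bigg(\frac{n_0}m+\frac{\iota+\sqrt{\kappa\iota}}{\sqrt{mn^\star}}+\frac{KA\bar n\sqrt S}{n^\star}\bigg)\\
&\le\frac34-5\Delta+O\bigg(\frac{A\sqrt S(n_0+S)+\iota}m\bigg)\le\frac34-4.5\Delta.
\end{align*}
The noise added at $(\dagger,1)$ is at most $L\sqrt{2\kappa/n^\star}\le\Delta/2$. Hence its sample is at most $3/4-4\Delta$ whenever its visit count lies in the \emph{window} $[n^\star/2,n^\star]$.

\paragraph{Step 4: the optimal action is abandoned.}
Every target of an action $a\ge2$ at $\dagger$ is at least $3/4-\Delta-L\sqrt{\kappa/m'}\ge3/4-2\Delta$. Its mean obeys the same bound. While the count of action $1$ is in the window, $a$ thus beats action $1$ if $Z_a\ge0$. It also does so if $a$ has been played at least $m'$ times.

Call a second-phase episode \emph{open} if the count of action $1$ is in the window and every other action at $\dagger$ has count below $m'$. Within the window, action $1$ is played only in open episodes in which $Z_a<0$ for all $a\ge2$. At most $(A-1)m'$ open episodes have a different sign pattern, since each of them raises the count of another action.

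Whether an episode is open is decided before its noise is drawn. Along open episodes, the all-negative pattern therefore occurs independently with probability $2^{-(A-1)}$. Its expected number of occurrences before the $((A-1)m'+1)$-th other pattern is at most
\[
\frac{(A-1)m'+1}{2^{A-1}-1}\le m'+1\le\frac{n^\star}{100}.
\]
By Markov's inequality, this number is below $n^\star/4$ with probability at least $0.96$. In that case the count of $(\dagger,1)$ never exceeds $n^\star\le T/4$.

With probability at least $1/2$, then, at least $T/4$ episodes incur the gap $\Delta$. By \eqref{eq:pdl}, $\E[\Reg]\ge T\Delta/8$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Let $\tau=\lfloor T/S\rfloor\ge4An_0$ and $\Delta=\min\{1,\sqrt{\kappa A/\tau}\}$. The initial states cycle through $\cS$. Step 1 keeps the state and pays nothing. At step 2, action $1$ pays $\Delta$ and the others pay zero. If action $a$ has been played $n_a$ times in a state, its mean there is at most $\Delta+2\alpha_{n_1}^0$ for $a=1$, and equals $2\alpha_{n_a}^0$ for $a\ge2$.

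Fix a state, and let $U$ count the suboptimal plays in its first $\tau$ visits. Consider one of these visits that is preceded by at least $\tau/2$ visits, of which at most $\tau/4$ were suboptimal. Then $n_1\ge\tau/4$, and some $a\ge2$ has $n_a\le\tau/(2A)\le n_1$. The mean of $a$ is at most $\Delta$ below that of action $1$, and its noise level is at least $\sqrt{\kappa A/\tau}\ge\Delta$. A suboptimal action is therefore played with probability at least $\Phi(-1)$. It follows that
\[
\E U\ge\max\Big\{\lfloor\tau/2\rfloor\,\Phi(-1)\Pr(U\le\tau/4),\ \frac\tau4\Pr(U>\tau/4)\Big\}\gtrsim\tau.
\]
Summing over the states gives $\E[\Reg]\gtrsim S\tau\Delta\gtrsim\min\{T,\sqrt{\kappa SAT}\}$.\qed

\end{document}
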